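\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,algorithm,algpseudocode}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{When Sponsored Recommendations Can Pass\\ for Optimal Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation engine that is still learning about a user has a legitimate reason to show poor items. Can collaborating users tell this apart from undisclosed advertising? We study this question when an honest engine may be any nearly Bayes-optimal learner whose private data the users cannot see. Consider a long horizon, a large supply of good items, and items that are independent given the user's type. Ads satisfy a user with probability $p>0$, the best items identifiable without private signals with probability $b>p$, and items singled out by those signals with probability $q>b$. We prove that an engine that predicts responses to ads with any fixed advantage can re-encode its data so that every optimal learner spends a fraction $\gamma-o(1)$ of its recommendations on ads, for any $\gamma<(q-b)/(q-p)$. No audit, by any number of users, can then distinguish it from an honest engine. For an ad-pool that is to be shown to every user, this threshold is exact: above it, the average success rate exposes the engine. If the engine cannot predict responses to ads at all, truthful users still face the same threshold. However, users who substitute one another's feedback then detect every positive rate, and the number of users needed does not depend on the size of the catalog.
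\end{abstract}

\section{Introduction}

A recommender system can be paid to show an item without saying so. Its users then see some bad recommendations. They also see bad recommendations from an honest system, which has to try items in order to learn their tastes. An audit for hidden sponsorship must separate these two causes.

Krishnasamy, Sen, Oh and Shakkottai~\cite{KSOS} posed this problem and proposed a test, BiAD, in which users pool binary feedback and look for a small set of items that fail unusually often. The test is valid when an honest engine favors items with higher estimated ratings and its estimation errors are independent across users, items and time. Under these assumptions honest mistakes are scattered.

The mistakes of a good learner need not be scattered. An item that few people like may be worth showing to everyone because the response to it is informative. Online collaborative filtering algorithms deliberately show common items to all users~\cite{BCS}, and efficient bandit algorithms may choose actions they know to be suboptimal~\cite{RVR}. An engine accused of advertising can therefore reply that it was exploring. The users do not know what data the engine holds, so they cannot recompute its decisions. This leads to our question: \emph{when can users refute the claim that the ads were optimal exploration?}

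\subsection{Contributions of this paper}

We call an engine \emph{objective} if it nearly maximizes the expected number of effective recommendations, given its own data. An audit should accept every objective engine. An audit is \emph{passive} if the users report truthfully, and \emph{active} if they may report anything.

The impossibility results and the threshold below concern the product model of Definition~\ref{def:product}, with a long horizon $T$ and many more than $T$ good items. Ads are effective with probability $p$, a default recommendation with probability $b$, and items flagged by the engine's private signals with probability $q$, where $0<p<b<q$. A sponsor wants a pool of $\gamma T$ ads shown to each user. Put
\[
\gamma^*=\frac{q-b}{q-p}.
\]

\noindent\textbf{Sponsorship as optimal exploration.} Suppose the engine has a hint, of any fixed positive strength, about each user's response to each ad. For every $\gamma<\gamma^*$ it can transform its data so that \emph{every} nearly optimal learner, run on the transformed data, shows nearly the whole pool (Theorem~\ref{thm:main}). The biased engine then runs an exactly optimal learner, and no audit can expose it. The transformation hides the good items among decoys and makes the responses to the ads the key that identifies them.

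\medskip\noindent\textbf{Truthful feedback is not enough.} For $\gamma<\gamma^*$, passive audits fail even against an engine that has no hints, ignores all feedback, and inserts ads by tossing a coin (Theorem~\ref{thm:passive}).

\medskip\noindent\textbf{An active audit.} We give an audit in which users replace some of their feedback by that of other users (Theorem~\ref{thm:active}). It needs no product structure. It accepts all objective engines, and it detects a pool that performs worse than the default if the engine ignores the responses to the pool, or if those responses are independent of everything else. The number of users is polynomial in the size of the pool and independent of the size of the catalog.

\medskip
Together these results determine the supremum of the rates $\gamma$ that can be hidden (Corollary~\ref{cor:threshold}):
\begin{center}
\begin{tabular}{l|cc}
 & passive audits & active audits\\ \hline
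no information about responses to ads & $\gamma^*$ & $0$\\
hints of any fixed positive strength & $\gamma^*$ & $\gamma^*$
\end{tabular}
\end{center}
At rate $\gamma^*$ the overall success rate falls to $b$. In three of the four cases, therefore, no audit has a better threshold than the basic test of average performance.

\subsection{Related Work}

The closest work is~\cite{KSOS}, which gives sufficient conditions for passive detection and no impossibility result. Our theorems do not contradict its guarantees. They describe what happens when the honest engine is allowed to explore deliberately. Vurankaya et al.~\cite{Vur} study an agent that must stay close, in KL divergence, to Thompson sampling on public rewards, and obtain a $\Theta(\sqrt T)$ rate for deceptive pulls of suboptimal arms. Here the reference learner has unobserved data, and $\Theta(T)$ ads can be hidden with no statistical difference at all. Empirical audits with scripted accounts~\cite{Mor} are active in our sense. Work on manipulation-proof auditing~\cite{God} addresses providers who alter their answers for the auditor. Our biased engines treat all users alike.

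Hartline, Long and Zhang~\cite{HLZ} audit pricing algorithms by asking whether their behavior is nearly optimal for some private information. They point out that a seller can evade such an audit by acting as if it had different information. We adopt this type of null hypothesis and determine how much can be hidden behind it when actions also produce information. De Oliveira and Lamba~\cite{OL} characterize rationalizable dynamic choices, under exogenous information, through deviation rules; Makris and Renou~\cite{MR} allow information to depend on actions. Our active audit searches experimentally for a deviation rule. Because skipping an item loses the feedback on it, the rule must also supply substitute feedback.

Influencing an optimizer by garbling its data is Bayesian persuasion~\cite{KG}, and the use of information as a reward for costly actions appears in~\cite{ES}. Incentivized exploration~\cite{MSS} hides exploration within exploitation, whereas we hide advertising within exploration. Our construction uses random binning as in wiretap coding and secret-key generation~\cite{Wyner,AC}, a concentration argument of the kind used for soft covering~\cite{Cuff}, and decoys in the spirit of honey encryption~\cite{JR}. We claim no novelty for these coding tools.

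\section{System Model}\label{sec:model}

The model has three main features.
\begin{itemize}[itemsep=0pt]
\item The engine holds private data about each user, and learns more from feedback.
\item An objective engine uses this information nearly optimally on the user's behalf.
\item The auditors know their own tastes, but not the engine's data.
\end{itemize}

\noindent\textbf{Notation:} We write $[m]=\{1,\dots,m\}$ and $\ind{\cdot}$ for an indicator. Logarithms are natural, and $\mathrm{KL}(x\|y)$ is the relative entropy between Bernoulli distributions with means $x$ and $y$.

\subsection{User-Item Database}

There are $m$ items. A user has a rating vector $R\in\{0,1\}^m$, and item $i$ is \emph{effective} for that user if $R_i=1$. The engine holds data $Z$ about the user, taking values in an arbitrary finite set. A \emph{world} is a joint distribution of $(R,Z)$. Users are independent draws from the world.

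\subsection{Recommendation Engine}

Each user is served for $T$ rounds. In a round, the engine either recommends an item not yet shown to that user and receives one bit of feedback, or makes a \emph{default} recommendation. Item $i$ earns the user a reward $R_i$. The default earns a known reward $b\in(0,1)$ and produces no feedback. It stands for what can be achieved without private signals, for example with a list of bestsellers.

An engine, or \emph{policy}, is a randomized rule $\pi$ that chooses each recommendation from $Z$ and the user's history. Its \emph{value} $V(\pi)$ is the expected reward per round under truthful feedback. Its \emph{regret} is $V^*-V(\pi)$, where $V^*$ is the largest value of any policy in the same world. A \emph{system} is a world together with a policy.

\subsubsection{Objective Recommendation Engine}

\begin{definition}
A system is \emph{$\varepsilon$-objective} if its policy has regret at most $\varepsilon$.
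\end{definition}
A $0$-objective engine is thus exactly Bayes-optimal, in its exploration as well as its exploitation.

\subsubsection{Biased Recommendation Engine}

A biased engine promotes an ad-pool $\cA\subseteq[m]$ at the users' expense. Its \emph{ad load} is the expected number of items of $\cA$ shown to a truthful user. We study the possible ad loads in the following worlds.

\begin{definition}[Product world]\label{def:product}
Let $0<p\le b<q\le1$, $\gamma\in(0,1)$ and $f>0$. A \emph{product world} has a pool $\cA$ of size $\lceil\gamma T\rceil$. The data $Z$ consist of a user type $\theta$, a binary \emph{flag} $F_i$ for each $i\notin\cA$, and a binary \emph{hint} $Y_a$ for each $a\in\cA$. Given any value of $\theta$, all the pairs $(R_i,F_i)$ and $(R_a,Y_a)$ are independent, and:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item every item has $\PP[R_i=1\mid\theta]\le b$, and every ad has $p_a:=\PP[R_a=1\mid\theta]\ge p$;
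\item $\PP[R_i=1\mid F_i=1,\theta]=q$ whenever this is defined, and $\sum_i\PP[F_i=1\mid\theta]\ge f$.
\end{enumerate}
The hints have \emph{strength} $\alpha>0$ if, for all $a$ and $\theta$,
\[
\PP[R_a=1\mid Y_a=0,\theta]\le p_a-\alpha,\qquad \PP[R_a=1\mid Y_a=1,\theta]\ge p_a+\alpha .
\]
\end{definition}

Let $\bar p$ be the average of $\PP[R_a=1]$ over the pool, and put
\[
\Delta=(1-\gamma)q+\gamma p-b=(q-p)(\gamma^*-\gamma).
\]

\subsection{Discussion of Assumptions}

\begin{enumerate}
\item A policy may depend on the world, but it serves different users independently. This describes a platform with so many users that the auditors' feedback does not change its model of the population. The exploration that remains concerns the individual user.
\item Our objective class neither contains nor is contained in that of~\cite{KSOS}. It allows arbitrary data and deliberate exploration, but it requires near-optimality. Our impossibility results use the freedom in the data. They do not apply to an auditor who knows that the engine's data have a restricted form.
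\item Product worlds allow latent clusters or factors through $\theta$. A flag plays the role of a high estimated rating, with noise that is independent across items as in~\cite{KSOS}. An engine with richer data can discard the excess before applying our constructions.
\end{enumerate}

\section{Anomaly Detection Algorithm and Theoretical Results}

\subsection{Anomaly Detection System}

An \emph{audit} draws users, called \emph{players}, from the population. It may inspect their entire rating vectors. It lets them interact with the engine and then decides between $H_0$ (``objective'') and $H_1$ (``biased''). It is \emph{passive} if all feedback is truthful. An \emph{active} audit may choose the feedback in any way.

The Type I error at tolerance $\varepsilon$ is the supremum of the probability of accepting $H_1$ over all $\varepsilon$-objective systems with the given $m$, $T$ and $b$. The Type II error against a given biased engine is the probability of accepting $H_0$.

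\subsection{Limits of Detection}

\begin{theorem}\label{thm:main}
Fix $0<p\le b<q\le 1$, $0<\gamma<\gamma^*$ and $\alpha,\varepsilon\in(0,1)$. There is a number $C$, polynomial in the reciprocals of $p,\,1-b,\,\gamma,\,\Delta,\,\alpha,\,\varepsilon$, with the following property. In every product world with hints of strength $\alpha$, $T\ge C$ and $f\ge CT$, there is a randomized function $S$ of $Z$ such that:
\begin{enumerate}[label=(\Roman*)]
\item Every policy with regret $r$ in the world $(R,S)$ has ad load at least $(1-\varepsilon-r/\Delta)\gamma T$.
\item The optimal value in the world $(R,S)$ is within $\varepsilon$ of $(1-\gamma)q+\gamma\bar p$. In the original world, a policy that shows no ads has value at least $q-\varepsilon$.
\item Consider the engine that computes $S$ and runs an optimal policy for the world $(R,S)$. Its ad load is at least $(1-\varepsilon)\gamma T$, and its regret in the original world is at least $\gamma(q-\bar p)-2\varepsilon$. Against this engine, the two errors of every audit sum to at least $1$, for any number of players and even at tolerance $0$.
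\end{enumerate}
\end{theorem}

Against passive audits the engine needs neither hints nor a sophisticated policy.

\begin{theorem}\label{thm:passive}
Fix $p,b,q,\gamma,\varepsilon$ as in Theorem~\ref{thm:main}, and let $C$ be the number given there for $\alpha=\min\{p,1-b\}$. In every product world with $T\ge C$ and $f\ge CT$, there is an engine $\nu$ such that:
\begin{enumerate}[label=(\Roman*)]
\item It ignores all hints and all feedback. In each round, with probability $\gamma$, it shows the next ad from a fixed list, until the list ends. Its ad load is at least $(1-\varepsilon)\gamma T$, and its value is within $\varepsilon$ of $(1-\gamma)q+\gamma\bar p$.
\item Under truthful feedback, some $\varepsilon$-objective system has exactly the same joint law of ratings and recommendations. Hence, at tolerance $\varepsilon$, the two errors of every passive audit sum to at least $1$.
\end{enumerate}
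\end{theorem}

\subsection{Algorithm}\label{sec:alg}

If an unsuccessful item is shown for the sake of learning, the response to it should matter. Our audit checks this. In this subsection the world is arbitrary.

For $D\subseteq[m]$, a \emph{$D$-trial} uses two fresh players with ratings $R$ and $R'$. The first interacts with the engine, reporting $R'_i$ for items $i\in D$ and $R_i$ for all other items. The trial records
\[
\xi_i=\ind{i\text{ is recommended}}\,(b-R_i),\qquad i\in[m].
\]
Each player has to rate at most $T$ items. Let $s(D)=\EE[\xi]$. Thus $s_i(\emptyset)$ is the expected loss, relative to the default, that item $i$ causes a truthful user. The gain from skipping $D$ is
\begin{equation}\label{eq:gain}
\Gamma(D)=\sum_{i\in[m]}s_i(\emptyset)-\sum_{i\notin D}s_i(D).
\end{equation}

The \emph{Substituted Feedback Audit} (SuFA, Algorithm~\ref{alg}) looks for a set with large gain. Its inputs are a bound $A\ge1$ on the size of the pool, a loss rate $\rho\in(0,1]$ and an error probability $\delta\in(0,1)$. With $c$ a sufficiently large absolute constant, set
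\[
U=\frac{6A}{\rho},\qquad h=\frac TU,\qquad \tau=\frac{\rho h}{16},\qquad n_0=\Big\lceil \frac{c\,U^3}{\rho^{2}}\log\frac2\delta\Big\rceil .
\]
To \emph{measure} $\hat s(D)$ means to average $\xi$ over $n_0$ fresh $D$-trials.

\begin{algorithm}[ht]
\caption{Substituted Feedback Audit (SuFA)}\label{alg}
\begin{algorithmic}
\State Measure $\hat s(\emptyset)$ and let $\cU=\{i:\hat s_i(\emptyset)\ge h\}$.
\State Define $\|x\|=\big|\sum_{i\in[m]}x_i\big|+\sum_{i\in\cU}|x_i|$, and set $D\gets\emptyset$.
\For{each $i\in\cU$}
\State Measure $\hat s(D)$ and $\hat s(D\cup\{i\})$.
\State If $\|\hat s(D\cup\{i\})-\hat s(D)\|\le2\tau$, set $D\gets D\cup\{i\}$.
\EndFor
\State Measure $\hat s(\emptyset)$ and $\hat s(D)$, and substitute them in \eqref{eq:gain} to obtain $\hat\Gamma$.
\State Accept $H_1$ if $\hat\Gamma>3\rho T/8$, and $H_0$ otherwise.
\end{algorithmic}
\end{algorithm}

The loop is needed because $\cU$ may contain useful probes as well as ads. Items are added one at a time because several probes may be dispensable individually but not together.

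\begin{theorem}\label{thm:active}
SuFA uses $O(A^4\rho^{-6}\log(2/\delta))$ players and has the following guarantees in every world.
\begin{enumerate}[label=(\Roman*)]
\item Its Type I error at tolerance $\rho/4$ is at most $\delta$.
\item Its Type II error is at most $\delta$ if there is a pool $\cA$ with $|\cA|\le A$ and $\sum_{a\in\cA}s_a(\emptyset)\ge\rho T$ that satisfies at least one of these conditions:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item the engine does not use the feedback on items of $\cA$;
\item each $R_a$, $a\in\cA$, is independent of $(Z,(R_i)_{i\ne a})$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Under (b) the engine is arbitrary, and may be designed with full knowledge of the audit.

\subsection{The Detection Threshold}

Fix $0<p<b<q\le1$ and $\gamma\in(0,1)$. Consider a sequence of product worlds in which $p_a=p$ for all ads and types, $T\to\infty$ and $f/T\to\infty$. A \emph{campaign} is a sequence of engines with ad load $(1-o(1))\gamma T$. It is \emph{detected} by a sequence of audits if both errors tend to $0$ at some fixed positive tolerance. It is \emph{hidden} from a class of audits if, at every fixed positive tolerance and for all large $T$, the two errors of every audit in the class sum to at least $1$.

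\begin{corollary}\label{cor:threshold}
In this setting:
\begin{enumerate}[label=(\Roman*),itemsep=0pt]
\item If $\gamma>\gamma^*$, a passive test of the average reward detects every campaign.
\item If $\gamma<\gamma^*$, some campaign is hidden from all passive audits.
\item If $\gamma<\gamma^*$ and the hints have a fixed strength $\alpha>0$, some campaign is hidden from all audits.
\item If each $Y_a$ is independent of $R_a$ given $\theta$, SuFA detects every campaign, for every $\gamma>0$.
\end{enumerate}
\end{corollary}

The proofs are in Section~\ref{sec:proofs}.

\section{Discussion}

\subsection{The Role of Exploration}

A greedy engine never recommends an item whose posterior mean is below $b$. Whatever its data, it has $s_i(\emptyset)\le0$ for every $i$. So no transformation of the data makes a greedy learner deliver ads that perform worse than the default.

An optimal learner, in contrast, will pay for information. The flags are worth $q-b$ per non-ad round, and an ad costs $b-p$. The most that such a learner would pay is given by $\gamma(b-p)=(1-\gamma)(q-b)$, that is, $\gamma=\gamma^*$. Theorem~\ref{thm:main} shows that essentially this entire amount can be collected in the form of prescribed ads.

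\subsection{Effect of Parameters on Performance}

\noindent\textbf{Strength of the Hints.} The threshold does not depend on $\alpha>0$. Weaker hints only lengthen the code, and so increase the required horizon and supply of flags. The hints let the engine tie the quality of its later recommendations to the user's true responses. A user who falsifies these responses typically receives decoys, as would happen with an honest learner that had been misled.

\medskip\noindent\textbf{Number of Effective Ads.} The condition $p>0$ cannot be dropped. In any world, let $\lambda$ be the probability that a truthful user is shown at least one effective ad. Then an engine with regret $r$ satisfies
\begin{equation}\label{eq:rare}
\sum_{a\in\cA}s_a(\emptyset)\le(r+\lambda)T .
\end{equation}
To see this, simulate the engine, replace each ad by the default, and report the ad as ineffective. Outside an event of probability $\lambda$, this policy earns the engine's total reward plus $\sum_{a\in\cA}\xi_a$. On that event it falls short of this amount by at most $T$, which gives \eqref{eq:rare}. Both $\lambda$ and the left side can be estimated passively. Thus concentrated failure, the signal used in~\cite{KSOS}, is evidence even against an optimal learner when most users like \emph{none} of the ads they see.

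\medskip\noindent\textbf{Horizon and Number of Players.} Our bounds are polynomial but large, and we have not optimized them. They locate the limits of detection and are not meant as practical sample sizes.

\subsection{Applications}

Disclosure of the algorithm is a natural remedy for suspected bias in search and recommendation. It does not defeat the engine of Theorem~\ref{thm:main}. An auditor may be given the learning algorithm, its input $S$ for every user, and the true joint law of $(R,S)$. The auditor will find a correct model and optimal decisions. The bias lies entirely in the map from $Z$ to $S$, so an effective inspection has to cover the production of the learner's inputs.

\section{Proofs}\label{sec:proofs}

We first prove a coding lemma. We then construct $S$ and bound the attainable values from above and below. The theorems follow from these three lemmas, except for Theorem~\ref{thm:active}, whose proof is independent of them.

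\subsection{A Key That Requires Nearly All Responses}

\begin{lemma}\label{lem:lock}
Let $\zeta\in(0,1)$, $\omega\in(0,1/4]$ and $I=2\omega^2$. Let $(X_a,R_a)$, $a\in[k]$, be independent pairs of bits. Suppose that $p_a=\PP[R_a=1]$ and $p_a^x=\PP[R_a=1\mid X_a=x]$ satisfy
\begin{equation}\label{eq:hint}
p_a\in[2\omega,1-2\omega],\qquad |p_a^x-p_a|\le\omega,\qquad \mathrm{KL}(p_a^x\|p_a)=I\qquad(x=0,1).
\end{equation}
Let $M,K$ be positive integers with $K\ge6M/\zeta$ and
\begin{equation}\label{eq:k}
(\zeta I)^2k\ge64\log(kK/\zeta).
\end{equation}
From $X$ and fresh randomness one can generate a codebook $\cC$ and a key $J\in[K]$, with a decoder $\hat J=\hat J(\cC,R)$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\PP[\hat J\ne J]\le\zeta$, and $\hat J$ is uniform on $[K]$ and independent of $R$.
\item If a randomized strategy sees $\cC$, adaptively reads at most $(1-\zeta)k$ of the bits $R_a$, and outputs a set $\mathcal L\subseteq[K]$ of size at most $M$, then $\PP[J\in\mathcal L]\le\zeta$.
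\end{enumerate}
\end{lemma}

\begin{proof}
Put $g=\zeta Ik$ and $Q=\lceil e^{Ik-g/2}/K\rceil$. Since $\zeta I\le1$, condition \eqref{eq:k} gives
\begin{equation}\label{eq:g}
e^{g/4}\ge(kK/\zeta)^{16},\qquad e^{-g^2/(32k)}\le\zeta/2 .
\end{equation}
In particular $K\le e^{g/2}\le e^{Ik-g/2}$, so $KQ\le2e^{Ik-g/2}$.

Choose $W$ uniformly in $[K]\times[Q]$, and let $J$ be its first coordinate. Set $x(W)=X$, and let the words $x(w)$, $w\ne W$, be independent copies of $X$. The codebook $\cC$ consists of all these words and an independent uniformly random ordering of the indices. Then $\cC$ is independent of $W$, and its words are i.i.d. Given $\cC$ and $W=w$, the $R_a$ are independent with means $p_a^{x_a(w)}$.

For $D\subseteq[k]$ and $y\in\{0,1\}^D$, define
\[
\Lambda_D(x,y)=\prod_{a\in D}\frac{\PP[R_a=y_a\mid X_a=x_a]}{\PP[R_a=y_a]} .
\]
For fixed $D$ and $y$, this has mean $1$ over a random word $x$.

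Suppose $D$ is read adaptively by a strategy that sees $\cC$. Condition on $\cC$, $W$ and the strategy's randomness. By \eqref{eq:hint}, whichever bit is read next, the increment of $\log\Lambda_D(X,R_D)$ has conditional mean $I$ and lies in $[\log\frac12,\log\frac32]$. The Azuma--Hoeffding inequality and \eqref{eq:g} give, for each choice of sign,
\begin{equation}\label{eq:azuma}
\PP\big[\pm(\log\Lambda_D(X,R_D)-I|D|)>g/4\big]\le e^{-g^2/(32k)}\le\zeta/2 .
\end{equation}

\emph{Part (i).} The decoder finds the index $w$ maximizing $\Lambda_{[k]}(x(w),R)$, breaks ties by the ordering, and outputs the first coordinate. By \eqref{eq:azuma}, the true word scores at least $e^{Ik-g/4}$ with probability at least $1-\zeta/2$. The other words are independent of $R$. By Markov's inequality, the probability that one of them reaches this score is at most $KQe^{-Ik+g/4}\le2e^{-g/4}\le\zeta/2$. Given $R$, the law of $\cC$ is invariant under permutations of the indices, so the decoded index is uniform.

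\emph{Part (ii).} Let $D$ be the set read, and put $\Lambda_0=e^{Ik-3g/4}$. Since $I|D|\le Ik-g$, inequality \eqref{eq:azuma} gives $\PP[\Lambda_D(X,R_D)>\Lambda_0]\le\zeta/2$.

For fixed $D,y,j$, let
\[
G(D,y,j)=\frac1Q\sum_{l=1}^Q\Lambda_D(x(j,l),y)\,\ind{\Lambda_D(x(j,l),y)\le\Lambda_0}.
\]
This is an average of $Q$ independent variables in $[0,\Lambda_0]$ with mean at most $1$. By the Chernoff bound it exceeds $2$ with probability at most $\exp(-Q/(3\Lambda_0))\le\exp(-e^{g/4}/(3K))$. There are $3^kK$ triples $(D,y,j)$. Using \eqref{eq:g} and $\Lambda_0\le e^k$,
\[
\EE\Big[\max_{D,y,j}G(D,y,j)\Big]\le2+\Lambda_0\,3^kK\exp\big(-e^{g/4}/(3K)\big)\le3 .
\]

Let $\PP_0$ be the law under which $\cC$ and $R$ have the same marginals but are independent. Given $\cC$ and the strategy's randomness, a run that reads the values $y$ on $D$ is $\Lambda_D(x(w),y)$ times as likely under $\PP[\,\cdot\mid W=w]$ as under $\PP_0$. Averaging over $w$,
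\[
\PP[J\in\mathcal L,\ \Lambda_D(X,R_D)\le\Lambda_0]
=\frac1K\,\EE_0\Big[\sum_{j\in\mathcal L}G(D,R_D,j)\Big]\le\frac{3M}K\le\frac\zeta2 .\qedhere
\]
\end{proof}

\subsection{Construction of the Transformed Data}

Take a product world with hints of strength $\alpha$, and let $\gamma<\gamma^*$, so that $0<\Delta<1$. Set
\[
\zeta=\frac{\varepsilon\Delta}{15},\qquad \omega=\min\Big\{\alpha,\frac p2,\frac{1-b}2,\zeta\Big\},\qquad I=2\omega^2 .
\]
For a positive integer $k$, put
\[
\ell=k/\gamma,\qquad L=(1-\gamma)\ell,\qquad M=\lceil\ell/\zeta\rceil,\qquad K=\lceil6M/\zeta\rceil .
\]
Choose the least $k$ satisfying \eqref{eq:k}. Since $K=O(k/(\gamma\zeta^2))$, it exists and is polynomially bounded. Also $k\ge\zeta^{-2}$. Let $C=\max\{K,\ell/\zeta,(\gamma\zeta)^{-2}\}$, assume $T\ge C$ and $f\ge CT$, and put $B=\lfloor T/\ell\rfloor$. Then
\begin{equation}\label{eq:sizes}
\sqrt L\le\zeta\ell,\qquad \ell\le\zeta T,\qquad \sqrt T\le\gamma\zeta T,\qquad (1-\zeta)T\le B\ell\le T .
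\end{equation}
The type $\theta$ will be part of $S$. Through the end of Lemma~\ref{lem:lower}, all probabilities and values are conditional on $\theta$.

\medskip\noindent\textbf{Step 1: Weaken the hints.} By Pinsker's inequality and continuity, there are $p_a^0\in[p_a-\omega,p_a)$ and $p_a^1\in(p_a,p_a+\omega]$ with $\mathrm{KL}(p_a^x\|p_a)=I$. Choose probabilities $w_0,w_1$ with $w_0+w_1=1$ and $w_0p_a^0+w_1p_a^1=p_a$. Write $y_z=\PP[R_a=1\mid Y_a=z]$. Since $\omega\le\alpha$, we have $p_a^x=(1-t_x)y_0+t_xy_1$ for some $t_x\in[0,1]$.

The joint law given by $\PP[X_a=x]=w_x$ and $\PP[Y_a=1\mid X_a=x]=t_x$ has the correct marginal for $Y_a$, because that marginal is determined by the mean $p_a$. Draw $X_a$ from its conditional law given $Y_a$. Then \eqref{eq:hint} holds.

\medskip\noindent\textbf{Step 2: Generate the keys.} Fix disjoint blocks $\cA_1,\dots,\cA_B\subseteq\cA$ of $k$ ads each. Apply Lemma~\ref{lem:lock} independently to each block, obtaining $\cC_\beta$, $J_\beta$ and $\hat J_\beta$. The \emph{data of block $\beta$} are these variables together with $(X_a,R_a)_{a\in\cA_\beta}$.

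We use two versions of the construction. In the first, $\kappa_\beta=J_\beta$ for all $\beta$. In the second, $\kappa_\beta=\hat J_\beta$ for all $\beta$.

\medskip\noindent\textbf{Step 3: Hide the flags.} Let $f_\theta=\sum_i\PP[F_i=1]\ge KT$. Independently give each item outside $\cA$ at most one label in $[B]\times[K]$, each label having probability $L/f_\theta$. This is possible since $BKL\le KT$. Call an item \emph{genuine} if its label is $(\beta,\kappa_\beta)$ for some $\beta$. Let $\tilde F_i=F_i$ for genuine items. For the other items outside $\cA$, let $\tilde F_i$ be a fresh independent copy of $F_i$. Define
\[
S=\big(\theta,\ (\cC_\beta)_{\beta\le B},\ \text{the labels},\ \tilde F\big).
\]
In the first version, $S$ is a randomized function of $Z$.

\medskip
The following equivalent description holds in both versions. Independently of the data of all blocks, draw the labels and, for each item outside the blocks, a bit $R_i^0$ with the law of $R_i$. For $i\notin\cA$ also draw an independent pair $(R_i^+,\tilde F_i)$ with the law of $(R_i,F_i)$. Outside the blocks, set
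\begin{equation}\label{eq:rep}
R_i=R_i^+\ \text{ if $i$ is genuine},\qquad R_i=R_i^0\ \text{ otherwise}.
\end{equation}
Consequently, given $S$ and the data of all blocks, the ratings outside the blocks are independent. Their mean is $q$ for genuine items with $\tilde F_i=1$, and at most $b$ for all others.

Let $N_{\beta j}$ count the items with label $(\beta,j)$ and $\tilde F_i=1$. These counts are independent of the data of the blocks. Each is a sum of independent bits with total mean $L$, so
\begin{equation}\label{eq:N}
\EE|N_{\beta j}-L|\le\sqrt L\le\zeta\ell .
\end{equation}
Finally, define the cost and the net worth of block $\beta$ by
\[
c_\beta=\sum_{a\in\cA_\beta}(b-p_a),\qquad v_\beta=(q-b)L-c_\beta .
\]
Since $c_\beta\le\gamma\ell(b-p)$, we have $v_\beta\ge\ell\Delta>0$.

\subsection{Attainable Values}

Say that block $\beta$ is \emph{paid} if more than $(1-\zeta)k$ of its ads are shown.

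\begin{lemma}\label{lem:upper}
In either version, every policy $\pi$ for the world $(R,S)$ satisfies
\[
T\,(V(\pi)-b)\le\sum_{\beta}v_\beta\,\PP[\beta\text{ is paid}]+8\zeta T .
\]
\end{lemma}

\begin{proof}
The left side equals $\EE\sum_{i\text{ shown}}(R_i-b)$. Say that block $\beta$ is \emph{opened} if an item with label $(\beta,\kappa_\beta)$ is shown. Say that it is \emph{searched} if more than $M$ items with labels in $\{\beta\}\times[K]$ are shown. At most $T/M\le\zeta T/\ell$ blocks are searched. We claim that
\begin{equation}\label{eq:open}
\PP[\beta\text{ is opened}]\le\PP[\beta\text{ is paid}]+\PP[\beta\text{ is searched}]+2\zeta .
\end{equation}

To prove this, use \eqref{eq:rep} and consider an auxiliary run of $\pi$ with the same randomness, in which every item with a label in $\{\beta\}\times[K]$ returns $R_i^0$. Stop it before it reads more than $(1-\zeta)k$ ads of $\cA_\beta$. Let $\mathcal L$ consist of the first $M$ distinct values $j$ for which it recommends an item with label $(\beta,j)$, or of all such values if there are fewer.

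Apart from $\cC_\beta$ and the ratings it reads in $\cA_\beta$, this run uses only variables independent of the data of block $\beta$. It is therefore a strategy as in Lemma~\ref{lem:lock}(ii), and
\[
\PP[\kappa_\beta\in\mathcal L]\le\PP[J_\beta\in\mathcal L]+\PP[\hat J_\beta\ne J_\beta]\le2\zeta .
\]
Unless it has been stopped, the auxiliary run agrees with the true run up to and including the first recommendation with label $(\beta,\kappa_\beta)$. So if $\beta$ is opened but neither paid nor searched, then $\kappa_\beta\in\mathcal L$. This proves \eqref{eq:open}.

\emph{Items outside the blocks.} Condition on $S$ and the data of all blocks. The remaining ratings are independent, and the decision to show an item precedes the reading of its rating. We may therefore replace each of these ratings by its conditional mean. By \eqref{eq:N} and \eqref{eq:open}, these items contribute at most
\[
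(q-b)\sum_\beta\EE\big[N_{\beta\kappa_\beta}\ind{\beta\text{ is opened}}\big]
\le(q-b)L\sum_\beta\PP[\beta\text{ is paid}]+4\zeta T .
\]

\emph{Ads in block $\beta$.} Suppose first that this block uses the key $J_\beta$. Given all other inputs to the run, including $X$, its ratings are independent with means at most $p_a+\omega$. Hence the sum of $R_a-p_a$ over its shown ads has expectation at most $\omega k\le\zeta k$. Replacing this one key by $\hat J_\beta$ in \eqref{eq:rep} changes the run with probability at most $\zeta$, and the sum lies in $[-k,k]$. In either version, then, its expectation is at most $3\zeta k$.

Since $0\le b-p_a\le1$, the sum of $b-p_a$ over the shown ads is at least $(c_\beta-\zeta k)\ind{\beta\text{ is paid}}$. The ads of the block therefore contribute at most $-c_\beta\PP[\beta\text{ is paid}]+4\zeta k$. Summing over $\beta$ and using $Bk\le T$ completes the proof.
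\end{proof}

We next define a policy $\sigma$ that nearly attains this bound. It lists the $Bk$ ads in a fixed order, block by block, and keeps a queue that is initially empty. In each round it tosses a coin with heads probability $\gamma$. On heads it shows the next listed ad, if one remains. Otherwise it shows and removes the first item of the queue, or uses the default if the queue is empty. On completing block $\beta$, it computes $\hat J_\beta$ from the feedback and enqueues the items with label $(\beta,\hat J_\beta)$ and $\tilde F_i=1$, in increasing order.

\begin{lemma}\label{lem:lower}
In either version, $\sigma$ has ad load at least $(1-2\zeta)\gamma T$, and
\[
T\,(V(\sigma)-b)\ge\sum_\beta v_\beta-5\zeta T .
\]
\end{lemma}

\begin{proof}
Let $\Xi$ be the maximum, over $t\le T$, of the distance between $\gamma t$ and the number of heads in the first $t$ rounds. Doob's inequality gives $\EE\Xi\le\sqrt T\le\gamma\zeta T$. Since $Bk\ge\gamma T-k$, the number $a(t)$ of ads shown by round $t$ satisfies
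\[
a(t)\ge\gamma t-\Xi-k .
\]
As $k\le\gamma\zeta T$, this gives the ad load.

Let $\Upsilon=\sum_\beta|N_{\beta\hat J_\beta}-L|$, so that $\EE\Upsilon\le\zeta T$ by \eqref{eq:N}. By round $t$, at least $L(a(t)/k-1)-\Upsilon$ items have been enqueued. If $t$ is the last round in which the default is used, all of them have been shown. Since $1+L/k=1/\gamma$, the total number of defaults is at most
\[
t-a(t)/\gamma+L+\Upsilon\le\Xi/\gamma+2\ell+\Upsilon .
\]
Its expectation is at most $4\zeta T$. There are at least $T-Bk\ge BL$ rounds without an ad, so the expected number of items shown from the queue is at least $BL-4\zeta T$.

Given $S$, the data of the blocks and the coins, the set of shown items is determined. An enqueued item has conditional mean $q$ if $\hat J_\beta=\kappa_\beta$ for its block. The expected number of items enqueued from the other blocks is at most $\zeta BL\le\zeta T$. So the queue contributes at least $(q-b)BL-5\zeta T$ to $T(V(\sigma)-b)$. The set of shown ads depends only on the coins, so the ads contribute at least $-\sum_\beta c_\beta$.
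\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the first version of $S$, and now average over $\theta$.

(I) Let $\pi$ have regret $r$. Since $V(\pi)\ge V(\sigma)-r$ and $v_\beta\ge\ell\Delta$, Lemmas~\ref{lem:upper} and~\ref{lem:lower} give
\[
\ell\Delta\cdot\EE[\text{number of unpaid blocks}]\le(r+13\zeta)T .
\]
By \eqref{eq:sizes}, the ad load is at least
\[
(1-\zeta)k\Big(B-\frac{(r+13\zeta)T}{\ell\Delta}\Big)
\ge\gamma T\Big(1-2\zeta-\frac{r+13\zeta}{\Delta}\Big)
\ge\gamma T\Big(1-\varepsilon-\frac r\Delta\Big).
\]

(II) At most $k$ ads lie outside the blocks. Together with \eqref{eq:sizes}, this shows that $b+\EE\sum_\beta v_\beta/T$ is within $3\zeta$ of $(1-\gamma)q+\gamma\bar p$. By the two lemmas, both $V(\sigma)$ and the optimal value for $(R,S)$ are within $11\zeta\le\varepsilon$ of that number.

In the original world, Chebyshev's inequality shows that fewer than $T$ items are flagged with probability at most $4/f\le\zeta$. The policy that shows flagged items, and uses the default if they run out, has value at least $q-\zeta$.

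(III) The ad load and the regret follow from (I) and (II). Let $\pi^*$ be the optimal policy that the engine runs. The world $(R,S)$ with the policy $\pi^*$ is a $0$-objective system. In this system and in the biased one, each player has the same law of $(R,S)$, and the same rule maps $S$ and the reported feedback to recommendations. Every audit therefore accepts $H_1$ with the same probability in both.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:passive}]
We first build the objective system. Its data may have any joint law with $R$. Replace the hints by $Y_a=R_a$; these have strength $\min\{p,1-b\}$. Construct the second version of $S$, and use the policy $\sigma$. By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, its regret is at most $13\zeta\le\varepsilon$.

The engine $\nu$ draws labels as in Step 3, and independent uniform indices $j_1,\dots,j_B\in[K]$. It follows the schedule of $\sigma$, except that on completing block $\beta$ it enqueues the items with label $(\beta,j_\beta)$ and $F_i=1$. It uses neither hints nor feedback.

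In the second version $\kappa_\beta=\hat J_\beta$. Under truthful feedback, $\sigma$ therefore enqueues exactly the items with label $(\beta,\hat J_\beta)$ and $F_i=1$. Given $\theta$, each $\hat J_\beta$ is generated from the ratings of its own block and fresh randomness. By Lemma~\ref{lem:lock}(i), the $\hat J_\beta$ are independent and uniform given $\theta$, $R$, $F$ and the labels. So $\nu$ and $\sigma$ produce the same joint law of ratings and recommendations, which proves (II). In particular they have the same ad load and value. Lemma~\ref{lem:lower} and the computation in part (II) of the preceding proof give (I).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:active}]
Every trial has $\sum_i|\xi_i|\le T$ and $\sum_i\xi_i^2\le T$. Hence $|\cU|\le T/h=U$, and there are at most $2U+3$ measurements, each using $2n_0$ players. This gives the number of players.

Condition on everything that precedes a measurement. Its error $e=\hat s-s$ satisfies $\EE\|e\|_2\le\sqrt{T/n_0}$ and $\EE|\sum_ie_i|\le T/\sqrt{n_0}$. Once $\cU$ is fixed, it follows that
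\[
\EE\|e\|\le(T+\sqrt{UT})/\sqrt{n_0}\le2T\sqrt{U/n_0}.
\]
Changing one trial changes $\|e\|_2$ or $\|e\|$ by at most $4T/n_0$. For large $c$, the means of $\|e\|_2$ and $\|e\|$ are at most $\tau/2$. McDiarmid's inequality bounds the probability of exceeding $\tau$ by $\exp(-n_0\tau^2/(32T^2))\le\delta/(2U+3)$.

So with probability at least $1-\delta$, the first measurement has $\|e\|_2\le\tau\le h/2$ and all later ones have $\|e\|\le\tau$. Assume this event. For every $D\subseteq\cU$ and every vector $x$,
\begin{equation}\label{eq:semi}
\Big|\sum_{i\notin D}x_i\Big|\le\|x\| .
\end{equation}
For the final set $D$, therefore, $|\hat\Gamma-\Gamma(D)|\le2\tau<\rho T/8$.

\medskip\noindent\textbf{Type I Error.} Fix any $D$. Consider the policy that samples an independent rating vector $R'$ and simulates the engine. Whenever the engine chooses $i\in D$, this policy uses the default and passes $R_i'$ to the simulation. It follows all other choices of the engine. It is a valid policy in the same world, with value $b-\frac1T\sum_{i\notin D}s_i(D)$. The engine's own value is $b-\frac1T\sum_is_i(\emptyset)$. Hence a $(\rho/4)$-objective engine has $\Gamma(D)\le\rho T/4$ for all $D$, and SuFA accepts $H_0$.

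\medskip\noindent\textbf{Type II Error.} We first show that
\begin{equation}\label{eq:inert}
s(D\cup\{a\})=s(D)\qquad\text{for all $D$ and all $a\in\cA\setminus D$.}
\end{equation}
Under (a) the two trials produce the same recommendations. Under (b), exchanging $R_a$ and $R_a'$ preserves the joint law of $(Z,R,R')$ and turns the reports of one trial into those of the other. This gives equality in all coordinates $i\ne a$. Coordinate $a$ also agrees, because the two trials coincide until $a$ has been recommended.

By \eqref{eq:inert}, every ad in $\cU$ is added to $D$. Each added item, whether an ad or not, moves $s$ by at most $4\tau$ in the seminorm $\|\cdot\|$. The final set thus satisfies $\|s(D)-s(\emptyset)\|\le4\tau U=\rho T/4$.

Every $i\in\cU$ has $s_i(\emptyset)\ge h/2>0$. Every ad outside $\cU$ has $s_a(\emptyset)\le3h/2$, so these ads account for a loss of at most $3hA/2=\rho T/4$. It follows that $\sum_{i\in D}s_i(\emptyset)\ge3\rho T/4$. By \eqref{eq:semi},
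\[
\Gamma(D)=\sum_{i\in D}s_i(\emptyset)+\sum_{i\notin D}\big(s_i(\emptyset)-s_i(D)\big)\ge\frac{\rho T}2 ,
\]
and SuFA accepts $H_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
(I) The ads earn at most $p\lceil\gamma T\rceil$ in expectation, and every other recommendation has conditional mean reward at most $q$. So a campaign has value at most $b+\Delta+o(1)$, where now $\Delta<0$. Every $(|\Delta|/4)$-objective system has value at least $b-|\Delta|/4$, because it could always use the default. Accept $H_1$ if the players' average reward per round is below $b-|\Delta|/2$. By Hoeffding's inequality, both errors tend to $0$ as the number of players grows.

Parts (II) and (III) follow from Theorems~\ref{thm:passive} and~\ref{thm:main}, with $\varepsilon\to0$ slowly enough that $C\le\min\{T,f/T\}$.

(IV) Given $\theta$, the bit $R_a$ is independent of the flags, the hints and the other ratings, and its mean $p$ does not depend on $\theta$. So condition (b) of Theorem~\ref{thm:active} holds, and $s_a(\emptyset)=(b-p)\PP[a\text{ is shown}]$. For large $T$, that theorem applies with $A=\lceil\gamma T\rceil$, $\rho=\gamma(b-p)/2$ and $\delta=1/T$.
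\end{proof}

\section{Conclusion}

We have determined, in a product model with a long horizon and a large supply of good items, the rate at which an ad-pool can be shown to all users under the cover of optimal learning. An engine that can predict responses to its ads, however weakly, can exchange essentially the whole benefit of its private signals for ads, and no audit by users can show that it has done so. An engine with no such predictive power can be caught, but only by users who are willing to give false feedback. It remains open how few players an active audit needs, and which verifiable restrictions on an engine's data would lower the threshold.

\end{document}
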